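# Worst-Case Sample Complexity of Random Reshuffling-Based Distributed Nash Equilibrium Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much local data is needed for distributed Nash equilibrium seeking with random reshuffling to solve the underlying expected-value game. Each of $N$ players has a compact convex action set in $\mathbb R^d$ and reuses its own $m$ independent samples. The sample pseudo-gradients are bounded and jointly Lipschitz. Only the expected game is assumed strongly monotone, with condition number $\kappa$. We first show that once $m\ge\kappa^2d$, up to logarithmic factors, with high probability no equilibrium of the sampled game overfits the data of any player. With a shared dataset, order $\kappa^2Nd$ samples can be necessary. We then show that the reshuffling algorithm can overfit even when no equilibrium does. For normalized scalar games, vanishing stepsizes, constant accuracy, and $\kappa$ between a large constant and $N$, its worst-case sample requirement per player is
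$$\exp\big(\Theta(\sqrt{\log N\,\log\kappa})\big).$$
The upper bound holds for all data orders simultaneously. The lower bound holds for every dataset, every order, and all sufficiently small nonsummable stepsizes.

## 1 Introduction

In a stochastic Nash game, each agent minimizes an expected cost that depends on the actions of the others. An agent rarely knows the distribution behind this expectation. It has a finite local record, such as past prices or demands, and passes through that record repeatedly while exchanging decisions with its neighbors.

Random reshuffling (RR) is the usual way to organize these passes. Its convergence has been studied for minimization [2,3] and for minimax problems and variational inequalities [4,5]. Hu et al. [1] brought RR to distributed Nash equilibrium (NE) seeking under partial-decision information. They proved convergence to the NE of the sampled game, assuming that this game is strongly monotone. They left aside its relation to the expected-value game that motivates the method.

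That relation is the subject of sample average approximation. Consistency and exponential convergence were established for Nash games in [6] and for generalized equations in [7]. The usual finite-sample argument covers the joint action set, and so pays for its dimension $Nd$. Stability arguments avoid this cost for saddle-point problems [8], variational inequalities [9] and convex programs [10], but they need the sampled problem itself to be monotone or convex. Scenario-based certificates for games with worst-case costs appear in [11].

Local datasets, however, need not preserve monotonicity. Every scenario of the zero-sum game $\frac12x_1^2-\frac12x_2^2+\xi x_1x_2$ is strongly monotone. If the two players use separate sample means of $\xi$ that differ by more than $2$, the sampled game is not monotone. Moreover, a player's actions reveal its data to $N-1$ others, whose responses then enter its own gradient. It is therefore unclear whether a small local dataset can be reused indefinitely in a large network.

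We answer this question for games with compact convex action sets, bounded and jointly Lipschitz sample pseudo-gradients, and a strongly monotone expected pseudo-gradient. Let
$$\Gamma:=\exp\sqrt{\log N\,\log(2\kappa)}.$$
For fixed $\kappa$, this grows faster than every power of $\log N$ and more slowly than every power of $N$. To our knowledge, the following three results are new.

(1) If the players' datasets are independent and $m\ge\kappa^2d$ up to logarithmic factors, then with high probability every sampled equilibrium gives every player true regret of order $\sqrt{\log N/m}$, plus a chosen tolerance (Theorem 1). The factor $\kappa^2d$ is necessary in the worst case, and it becomes at least $\kappa^2Nd$ for a shared dataset (Proposition 1).

(2) If $m\ge(2\kappa\Gamma)^Cd$ up to a logarithm, then with high probability the algorithm of [1] with vanishing, nonsummable stepsizes converges to a small neighborhood of these equilibria, for every data order (Theorem 2). The sampled game is not assumed monotone.

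(3) For large $\kappa\le N$ and $m\le\Gamma^{1/40}$, there is a scalar game on which the algorithm with small nonsummable stepsizes has constant regret infinitely often, for every dataset and every order (Theorem 3).

These are statements about the sampled game and this algorithm, not about the best possible estimator.

Several ingredients have precedents. Freeing one component to decouple its samples is a leave-one-out device, used in a related form in [12]. Bounding overfitting by counting the possible queries is familiar from adaptive data analysis [13]. Codeword constructions for overfitting appear in [14], and iterates that encode the training set appear in [15,16]. The new steps are an induction over coalitions of freed players, a sparsification argument for trajectories, and a tree that amplifies leaked data.

**Notation.** We write $[N]=\{1,\dots,N\}$, $s_+=\max\{s,0\}$ and $\operatorname{sat}(s)=\min\{s_+,1\}$. Norms are Euclidean. The projection onto $\Omega$ is $\mathbb P_\Omega$, and the normal cone is $\mathcal N_\Omega$. A set is $\rho$-separated if distinct points are more than $\rho$ apart. Unless stated otherwise, $C$ is a sufficiently large absolute constant.

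## 2 Problem Formulation

### 2.1 Expected Game and Sampled Game

There are $N\ge2$ players. Player $i$ chooses $x_i\in\Omega_i$ to minimize $\bar f_i(x)=\mathbb E f_i(x;\xi_i)$. It only holds samples $\xi_i^1,\dots,\xi_i^m$, and its cost in the *sampled game* is $\frac1m\sum_\ell f_i(x;\xi_i^\ell)$. Put $\Omega=\prod_i\Omega_i$ and $g_i=\nabla_{x_i}f_i$, and define
$$F_i(x)=\mathbb E g_i(x;\xi_i),\qquad \hat F_i(x)=\frac1m\sum_{\ell=1}^m g_i(x;\xi_i^\ell),\qquad \Delta=\hat F-F .$$

**Assumption 1.** Each $\Omega_i\subset\mathbb R^d$ is nonempty, compact and convex, with diameter at most $D$. All $Nm$ samples are independent, and $\xi_i^\ell$ has the law of $\xi_i$.

**Assumption 2.** Each $f_i$ is integrable in $\xi_i$, and is convex and differentiable in $x_i$, with $\|g_i\|\le G$ on $\Omega$. For every tuple $(\xi_1,\dots,\xi_N)$, the map $x\mapsto\operatorname{col}(g_i(x;\xi_i))_{i\in[N]}$ is $L$-Lipschitz on $\mathbb R^{Nd}$.

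**Assumption 3.** $F$ is $\mu$-strongly monotone on $\Omega$, and $\kappa:=L/\mu\ge1$.

The Lipschitz condition is the global form of the condition in [1, Lemma 1].

A point $x\in\Omega$ *solves* $\mathrm{VI}(M)$ if $\langle M(x),y-x\rangle\ge0$ for all $y\in\Omega$. Solutions exist whenever $M$ is continuous. The true NE $x_\star$ is the unique solution of $\mathrm{VI}(F)$, and the *sampled equilibria* are the solutions of $\mathrm{VI}(\hat F)$. If $x$ and $x'$ solve $\mathrm{VI}(F+w)$ and $\mathrm{VI}(F+w')$ for constant vectors $w,w'$, then adding the two inequalities gives
$$\mu\|x-x'\|\le\|w-w'\|.\tag{1}$$

The true regret of player $i$ satisfies
$$R_i(x):=\bar f_i(x)-\min_{y\in\Omega_i}\bar f_i(y,x_{-i})\le\operatorname{gap}_i(x):=\max_{y\in\Omega_i}\langle F_i(x),x_i-y\rangle .$$
The function $\operatorname{gap}_i$ is $(LD+G)$-Lipschitz on $\Omega$.

### 2.2 Random Reshuffling under Partial-Decision Information

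Player $i$ keeps an estimate $\mathbf y_i=(y_{ij})_{j\in[N]}$ of the joint action and communicates over a graph with weights $a_{ij}$.

**Algorithm 1** ([1]). Start from $x_0\in\Omega$ and estimates $\mathbf y_0$. In epoch $k$, each player $i$ picks a permutation $(\pi^i_0,\dots,\pi^i_{m-1})$ of $[m]$. Starting from $(x^0,\mathbf y^0)=(x_k,\mathbf y_k)$, it performs the following steps for $\ell=0,\dots,m-1$:
$$x_i^{\ell+1}=x_i^\ell-\alpha_k\,g_i\big(\mathbf y_i^\ell;\xi_i^{\pi^i_\ell}\big),$$
$$y_{ij}^{\ell+1}=y_{ij}^\ell-w_k\Big(\sum_{s}a_{is}(y_{ij}^\ell-y_{sj}^\ell)+a_{ij}(y_{ij}^\ell-x_j^\ell)\Big).$$
The epoch ends with $x_{k+1}=\mathbb P_\Omega[x^m]$ and $\mathbf y_{k+1}=\mathbf y^m$.

With $\bar{\mathbf y}=\mathbf y-\mathbf 1_N\otimes x$, the second update reads $\mathbf y^{\ell+1}=\mathbf y^\ell-w_kH\bar{\mathbf y}^\ell$ for a fixed matrix $H$.

**Assumption 4.** As in [1], $\|I-w_kH\|\le q<1$ for all $k$. The stepsizes are positive and $\sum_k\alpha_k=\infty$.

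RR draws the permutations uniformly at random. Our results allow arbitrary permutations.

## 3 Sufficient Local Sample Sizes

### 3.1 Limiting Dynamics

Let $M$ be Lipschitz on $\Omega$ and let $w(t)$ be bounded and measurable. The inclusion $\dot z\in-M(z)-w(t)-\mathcal N_\Omega(z)$ has a unique Lipschitz solution from each point of $\Omega$, and this solution depends continuously on that point [18, Ch. III]. Let $\Phi_t$ be the flow of
$$\dot z\in-\hat F(z)-\mathcal N_\Omega(z).\tag{2}$$
Put $t_k=m\sum_{s<k}\alpha_s$, and define
$$\operatorname{err}_k(T)=\max\{\|x_l-\Phi_{t_l-t_k}(x_k)\|:\ l\ge k,\ t_l-t_k\le T\}.$$
The next lemma is a version of the standard ODE method [17].

**Lemma 1.** *Suppose Assumptions 1, 2 and 4 hold, and fix the samples and $T>0$. The following hold for arbitrary permutations.*

*(i) If $\alpha_k\to0$, then $\operatorname{err}_k(T)\to0$.*

*(ii) For every $\rho>0$ there is $\bar\alpha>0$ such that $\sup_k\operatorname{err}_k(T)\le\rho$ whenever $\bar{\mathbf y}_0=0$ and $\sup_k\alpha_k\le\bar\alpha$.*

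*Proof.* See Appendix A. ∎

### 3.2 Equilibria of the Sampled Game

For $S\subset[N]$, let the members of $S$ act freely, and require only the other players to best respond:
$$E_S=\{x\in\Omega:\ \langle\hat F_i(x),y-x_i\rangle\ge0\ \text{ for all } y\in\Omega_i,\ i\notin S\}.$$
These compact sets increase with $S$ and contain all sampled equilibria. The set $E_S$ does not depend on the samples of the players in $S$.

The next lemma shows that the metric entropy of $E_S$ is governed by $|S|d$ rather than $Nd$. For $0<\rho\le D$, put
$$b(\rho)=C(d+\log N)\big(\log N\,\log(N\kappa)+\log(D/\rho)\big).$$

**Lemma 2.** *Suppose Assumptions 1–3 hold, $0<\beta\le\frac12$, and $m\ge C\kappa^2(b(\rho)+\log(1/\beta))$. With probability at least $1-\beta$:*

*(i) for every nonempty $S$, every $\rho$-separated subset of $E_S$ has at most $e^{2|S|b(\rho)}$ points;*

*(ii) for every $i$ and all $x,x'\in E_{\{i\}}\cup\{x_\star\}$,*
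$$\|\Delta(x)-\Delta(x')\|\le\frac\mu{16}\|x-x'\|+\frac{\mu\rho}{32}.$$

*Proof.* See Appendix B. ∎

**Theorem 1.** *Suppose Assumptions 1–3 hold. Let $0<\varepsilon\le D$, $0<\beta\le\frac12$, and*
$$m\ge C\kappa^2\big(b(\varepsilon)+\log(1/\beta)\big).$$
*With probability at least $1-\beta$, every sampled equilibrium $\hat x$ satisfies*
$$\|\hat x-x_\star\|\le\frac2\mu\|\Delta(x_\star)\|+\varepsilon,\tag{3}$$
$$\max_i\operatorname{gap}_i(\hat x)\le4GD\sqrt{\frac{\log(4N/\beta)}m}+\mu D\varepsilon.\tag{4}$$

*Proof.* See Appendix C. ∎

**Remark 1.** The vector $\Delta(x_\star)$ is the sampling error at one fixed point. Its norm is typically of order $G\sqrt{N/m}$, so (4) does not follow from (3). Bound (4) has the order that one would obtain if $\hat x$ were independent of all the data.

### 3.3 Diminishing-Stepsize Convergence

Theorem 1 does not imply that Algorithm 1 converges, because (2) may have attractors other than equilibria. A larger sample rules these out.

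**Theorem 2.** *Suppose Assumptions 1–3 hold. Let $0<\varepsilon\le D$, $0<\beta\le\frac12$, and*
$$m\ge(2\kappa\Gamma)^C\,d\,\log\frac{D+G/\mu}{\varepsilon\beta}.\tag{5}$$
*With probability at least $1-\beta$ over the samples, every run of Algorithm 1 that satisfies Assumption 4 and $\alpha_k\to0$ obeys*
$$\limsup_{k\to\infty}\|x_k-\hat x\|\le\varepsilon\quad\text{for every sampled equilibrium }\hat x .$$
*The event does not depend on the graph, the initialization, the stepsizes or the permutations.*

*Proof.* See Appendix D. ∎

Condition (5) implies the sample condition of Theorem 1. Hence, with probability at least $1-2\beta$, every limit point of Algorithm 1 satisfies (3) and (4) up to the additional terms $\varepsilon$ and $(LD+G)\varepsilon$, respectively.

## 4 Necessary Local Sample Sizes

### 4.1 Persistent Overfitting of the Algorithm

**Theorem 3.** *There is an absolute constant $\kappa_0$ with the following property. Let $\kappa_0\le\kappa\le N$ and $1\le m\le\Gamma^{1/40}$. There are a game satisfying Assumptions 1–3, with*
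$$d=1,\quad D=1,\quad G=8,\quad\mu=1/48,\quad L=\kappa\mu,\tag{6}$$
*and a point $x_0$ such that the following holds. For every network satisfying Assumption 4 there is $\bar\alpha>0$ for which Algorithm 1, started from $x_0$ with exact estimates and with $\sup_k\alpha_k\le\bar\alpha$, satisfies*
$$\limsup_{k\to\infty}\max_iR_i(x_k)\ge\tfrac14$$
*for every realization of the samples and all permutations.*

*Proof.* See Appendix E. ∎

The reason for the difference from Theorem 1 is that an equilibrium reveals one number about a scalar player's data, whereas a trajectory can reveal the whole dataset. In the construction, auxiliary players record these datasets at an amplitude polynomially small in $m$. A tree of players then amplifies the record. Each level gains a factor of order $\kappa$ and needs order $m$ times as many players as the level above it. About $\log m/\log\kappa$ levels restore unit amplitude and restart the process. This requires $\log N$ of order $(\log m)^2/\log\kappa$.

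**Corollary 1.** *Let $\kappa_0\le\kappa\le N$, and consider all games satisfying Assumptions 1–3 with the parameters (6). Call $m$ sufficient if, in each such game, with probability at least $0.9$ every run satisfying Assumption 4 and $\alpha_k\to0$ has $\limsup_k\max_iR_i(x_k)\le\frac18$. Then the smallest sufficient $m$ is*
$$\exp\big(\Theta(\sqrt{\log N\,\log\kappa})\big).$$

*Proof.* Theorem 3 gives the lower bound. For the upper bound, apply Theorems 1 and 2 with $\beta=1/20$ and $\varepsilon=1/(200\kappa)$. Since $\kappa\le N$, we have $2\kappa\le\Gamma^2$, so $m\ge\Gamma^C$ meets both sample conditions. Every limit point then has regret at most $32\sqrt{\log(80N)/m}+9\kappa\varepsilon\le\frac18$. ∎

**Remark 2.** The failure in Theorem 3 is caused by an attracting periodic orbit of (2). It therefore also affects full-batch projected gradient play with small steps. The constants are large, so the separation from Theorem 1 is asymptotic in $N$.

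### 4.2 Action Dimension and Shared Samples

**Proposition 1.** *Let $\kappa\ge30$, let $N$ be even, let $n=Nd/2\ge64$, and let $m\le\kappa^2n/38400$. There is a game on $\Omega=[-1,1]^{Nd}$ that satisfies Assumptions 2 and 3, has $\Delta(x_\star)=0$ surely, and has the following property. If all players use the same $m$ independent samples, then with probability at least $0.9$ some sampled equilibrium satisfies $\|\hat x-x_\star\|=\sqrt{Nd}$. For $N=2$, this also holds under Assumption 1.*

*Proof.* See Appendix F. ∎

Thus the threshold $\kappa^2d$ for (3) is optimal up to logarithms. Replacing independent datasets by a shared one can raise it by a factor of nearly $N$ in the same game.

## 5 Conclusion

Under joint Lipschitz continuity and strong monotonicity in expectation, independent local datasets prevent overfitting at all sampled equilibria with only polylogarithmic dependence on $N$. For normalized scalar games with large $\kappa\le N$, the reshuffling algorithm with vanishing stepsizes needs $\exp(\Theta(\sqrt{\log N\log\kappa}))$ samples per player in the worst case. We have not determined the constant in this exponent or a finite-time convergence rate. It also remains open whether smoother costs reduce the requirement.

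## Appendix

### A. Proof of Lemma 1

In this proof, constants $K$ may depend on the game, the samples, the network and an upper bound on the stepsizes. Let $s_k=\|\bar{\mathbf y}_k\|$, and let $g^\ell$ be the stacked gradients used at inner step $\ell$. Then
$$\bar{\mathbf y}^{\ell+1}=(I-w_kH)\bar{\mathbf y}^\ell+\alpha_k\mathbf 1_N\otimes g^\ell,\qquad \|g^\ell\|\le\sqrt NG+L\|x^\ell-x_k\|+L\|\bar{\mathbf y}^\ell\|.$$
Induction over the $m$ steps gives $\|g^\ell\|\le K(1+s_k)$. The final projection moves $x^m$ by at most $\|x^m-x_k\|$, and each sample is used exactly once. With $h_k=m\alpha_k$, it follows that
$$s_{k+1}\le q^ms_k+K\alpha_k(1+s_k),$$
$$x_{k+1}=\mathbb P_\Omega[x_k-h_k(\hat F(x_k)+r_k)],\qquad\|r_k\|\le K(s_k+\alpha_k).$$
In case (i), $s_k\to0$ and so $r_k\to0$. In case (ii), $\sup_k\|r_k\|\le K\bar\alpha$ for small $\bar\alpha$.

Let $\tilde x$ interpolate the iterates linearly at the times $t_k$. On $(t_l,t_{l+1})$ its derivative is $-\hat F(x_l)-r_l-n_l$, where $n_l\in\mathcal N_\Omega(x_{l+1})$ and $\|n_l\|\le K$. For $z\in\Omega$,
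$$\langle n_l,\tilde x-z\rangle\ge\langle n_l,\tilde x-x_{l+1}\rangle\ge-Kh_l.$$
Since $\tilde x\in\Omega$, every solution $z$ of (2) therefore satisfies
$$\tfrac12\tfrac{d}{dt}\|\tilde x-z\|^2\le L\|\tilde x-z\|^2+K(h_l+\|r_l\|).$$
Gronwall's inequality proves both claims. ∎

### B. Proof of Lemma 2

**Preliminaries.** Define the pseudometrics $c_i(x,x')=\sup_\xi\|g_i(x;\xi)-g_i(x';\xi)\|$. Assumption 2 holds for every tuple, so
$$\sum_ic_i(x,x')^2\le L^2\|x-x'\|^2.\tag{7}$$
The increments of $F_i$ and $\Delta_i$ are bounded by $c_i$ and $2c_i$, respectively.

For $0<\eta\le1$, define the *excess*
$$e_i(x,x')=\big(\|\Delta_i(x)-\Delta_i(x')\|-\eta c_i(x,x')\big)_+ .$$
The triangle inequality gives
$$|e_i(x,x')-e_i(u,u')|\le3L(\|x-u\|+\|x'-u'\|).\tag{8}$$

We use the following inequality [19, Theorem 3.5]. The average of $m$ independent centered vectors of norm at most $a$ has norm at least $t$ with probability at most $2e^{-mt^2/(2a^2)}$. Since the datasets are independent, for deterministic $x,x'$ and any $B\subset[N]$,
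$$\Pr\{e_i(x,x')>0\text{ for all }i\in B\}\le p^{|B|},\qquad p:=2e^{-m\eta^2/8}.\tag{9}$$

Let $P(S,r)$ be an $r$-separated subset of $E_S$ that lies within $r$ of every point of $E_S$. It can be chosen as a measurable function of the samples outside $S$. Indeed, $E_S$ has a dense sequence of measurable selections [20, Theorem 14.5], and we select from this sequence greedily.

**The induction.** Set
$$\eta=\frac1{16\kappa},\quad J=\lfloor\log_2N\rfloor+1,\quad\rho_j=\frac{\rho}{(192\sqrt N\kappa)^{j}},\quad\gamma_j=\frac{\mu\rho_j}{32\sqrt N}=6L\rho_{j+1}.$$
The constant in $b=b(\rho)$ is chosen so that
$$b\ge2(d\log17+\log N)\big\lceil\log_2(4\kappa\sqrt ND/\rho_J)\big\rceil .$$
For $0\le j\le J$ and $k=2^j$, consider two statements.

- $(\mathrm A_j)$: If $|S|\le k$ and $x,x'\in E_S\cup\{x_\star\}$, then fewer than $k$ players have $e_i(x,x')>\gamma_j$.
- $(\mathrm B_j)$: If $|S|\le k$, then every $\rho_j$-separated subset of $E_S$ has at most $e^{kb}$ points.

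Statement $(\mathrm A_J)$ is trivial because $2^J>N$.

**Step 1: $(\mathrm A_j)$ implies $(\mathrm B_j)$.** For $x\in E_S$, define $w(x)$ by
$$w_i(x)=\Delta_i(x)\ \ (i\notin S),\qquad w_i(x)=-F_i(x)\ \ (i\in S).$$
Then $x$ solves $\mathrm{VI}(F+w(x))$. By (1) and (7),
$$\mu\|x-x'\|\le\|w(x)-w(x')\|\le2L\|x-x'\|.\tag{10}$$

Let $W=w(E_S)$ and $r\ge\mu\rho_j/2$. Suppose $u=w(x')-w(x)$ has norm at most $r$. Remove the blocks of $u$ that lie in $S$ or have $e_i(x,x')>\gamma_j$. There are at most $2k$ such blocks. By (7) and (10), the remainder has norm at most
$$\eta L\|x-x'\|+\sqrt N\gamma_j\le\frac r{16}+\frac{\mu\rho_j}{32}\le\frac r8 .$$

By the volume bound, the vectors of norm at most $r$ with at most $2k$ nonzero blocks have an $r/8$-net of size at most $(17^dN)^{2k}$. So the part of $W$ within $r$ of $w(x)$ is covered by this many balls of radius $r/4$. It is therefore covered by this many balls of radius $r/2$ centered in $W$.

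Start with $r=2L\sqrt ND$, and halve the radius until it is at most $\mu\rho_j/2$. This covers $W$ with at most $e^{kb}$ balls. By (10), each ball contains the image of at most one point of a $\rho_j$-separated set. This proves $(\mathrm B_j)$.

**Step 2: $(\mathrm B_{j+1})$ implies $(\mathrm A_j)$ outside a small event.** Let $|S|\le k$ and $|B|=k$, and put $P=P(S\cup B,\rho_{j+1})$. Call $(j,S,B)$ *bad* if $|P|\le e^{2kb}$ and some pair in $P\cup\{x_\star\}$ has positive excess for every $i\in B$.

The set $P$ is independent of the samples of $B$. By (9), the triple is bad with probability at most $4e^{4kb}p^k$. There are at most $N^{3k}$ choices of $(S,B)$. The probability that any triple is bad is therefore at most
$$\sum_{k\ge1}4(N^3e^{4b}p)^k\le\beta .$$

Assume that no triple is bad and that $(\mathrm B_{j+1})$ holds. Suppose $(\mathrm A_j)$ fails for $S,x,x'$, and let $B$ consist of $k$ players with $e_i(x,x')>\gamma_j$. Then $|P|\le e^{2kb}$. Since $E_S\subset E_{S\cup B}$, there are $u,u'\in P\cup\{x_\star\}$ within $\rho_{j+1}$ of $x,x'$. By (8),
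$$e_i(u,u')>\gamma_j-6L\rho_{j+1}=0\qquad(i\in B).$$
The triple is then bad, which is a contradiction.

**Conclusion.** All the statements now follow by downward induction. For (i), apply $(\mathrm B_j)$ with the least $j$ such that $2^j\ge|S|$. For (ii), $(\mathrm A_0)$ says that every excess is at most $\gamma_0$, and we sum over the players using (7). ∎

### C. Proof of Theorem 1

Apply Lemma 2 with $\rho=\varepsilon$ and failure probability $\beta/2$. By (1) and Lemma 2(ii),
$$\mu\|\hat x-x_\star\|\le\|\Delta(\hat x)\|\le\|\Delta(x_\star)\|+\frac\mu{16}\|\hat x-x_\star\|+\frac{\mu\varepsilon}{32}.$$
This proves (3).

Let $x^{(i)}$ be an equilibrium of the game in which player $i$ uses its true cost and the others use their sampled costs. Choose it measurably from the other players' samples. Then $x^{(i)}\in E_{\{i\}}$, and $x^{(i)}$ is independent of the samples of player $i$. The concentration inequality in Appendix B shows that, with probability at least $1-\beta/2$,
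$$s_i:=\|\Delta_i(x^{(i)})\|\le2G\sqrt{2\log(4N/\beta)/m}\qquad\text{for all }i.$$

Put $t=\|\Delta(\hat x)-\Delta(x^{(i)})\|$. The point $x^{(i)}$ solves $\mathrm{VI}(F+w)$, where $w$ is $\Delta(x^{(i)})$ with block $i$ set to zero. Thus (1) gives $\mu\|\hat x-x^{(i)}\|\le t+s_i$. Lemma 2(ii) then gives $t\le(t+s_i)/16+\mu\varepsilon/32$. Hence
$$\|\Delta_i(\hat x)\|\le s_i+t\le\tfrac{16}{15}s_i+\tfrac{\mu\varepsilon}{30}.$$
Since $\hat x$ solves $\mathrm{VI}(\hat F)$, we have $\operatorname{gap}_i(\hat x)\le D\|\Delta_i(\hat x)\|$. This proves (4). ∎

### D. Proof of Theorem 2

By Lemma 1(i) and compactness, every limit point of $(x_k)$ equals $\Phi_1(x')$ for some limit point $x'$. Iterating, it is the endpoint of a solution $z:(-\infty,0]\to\Omega$ of (2). It therefore suffices to prove, for every such solution and every sampled equilibrium $\hat x$, that
$$r:=\sup_{t\le0}\|z(t)-\hat x\|\le\varepsilon .$$

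Set
$$J=\Big\lceil\sqrt{\tfrac{\log N}{\log2\kappa}}\Big\rceil,\qquad\Lambda=2(5\kappa)^{J+1},\qquad\theta=\frac1{2\Lambda},\qquad\rho=\frac{\varepsilon}{8\Lambda\sqrt N\kappa},$$
$$\tau=\frac{\theta^2}{80\kappa^2L},\qquad n=\Big\lceil\frac{\log(2/\theta)}{\mu\tau}\Big\rceil,\qquad k_j=\lfloor N^{1-j/J}\rfloor\quad(0\le j\le J+1).$$
Then $k_0=N$, $k_{J+1}=0$ and $k_j\le\Gamma(k_{j+1}+1)$. Each of $\Lambda$, $n$, $J$ and $\log N$ is at most $(2\kappa\Gamma)^C$.

**Step 1: regularity in time.** Put $\varphi(t)=\langle\hat F(\hat x),z(t)-\hat x\rangle\ge0$. For almost every $t$, the normal vector in (2) is orthogonal to $\dot z(t)$, because $z$ stays in $\Omega$ on both sides of $t$. Also $\|\hat F(z)-\hat F(\hat x)\|\le Lr$. Pairing (2) with $z-\hat x$ and with $\dot z$ gives
$$\tfrac12\tfrac d{dt}\|z-\hat x\|^2\le-\varphi+Lr^2,\qquad\|\dot z\|^2\le-2\dot\varphi+L^2r^2 .$$

Let $s\le t\le\min\{0,s+1/L\}$. Integrating the first inequality over $[s-1/L,s]$ gives a time $s_0$ in that interval with $\varphi(s_0)\le\frac32Lr^2$. The second then gives $\int_{s_0}^t\|\dot z\|^2\le5Lr^2$. Therefore
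$$\|z(t)-z(s)\|\le r\sqrt{5L(t-s)}.\tag{11}$$

**Step 2: finite memory.** Let $\Psi(x;w_1,\dots,w_n)$ be the state at time $n\tau$ of
$$\dot u\in-F(u)-w(t)-\mathcal N_\Omega(u),\qquad u(0)=x,$$
where $w(t)=w_a$ on the $a$th interval of length $\tau$. By strong monotonicity, two solutions with arbitrary bounded inputs satisfy
$$\|u(t)-u'(t)\|\le e^{-\mu t}\|u(0)-u'(0)\|+\mu^{-1}\sup\|w-w'\|.\tag{12}$$

The trajectory $z$ is such a solution, with input $\Delta(z(\cdot))$, and $\Delta$ is $2L$-Lipschitz. Put $s_a=t-(n-a+1)\tau$. Then (11) and (12) give
$$\big\|z(t)-\Psi\big(\hat x;\Delta(z(s_1)),\dots,\Delta(z(s_n))\big)\big\|\le\big(e^{-\mu n\tau}+2\kappa\sqrt{5L\tau}\big)r\le\theta r.\tag{13}$$

**Step 3: sparse inputs overfit few players.** Let $Z$ be a $\mu\rho/\sqrt N$-net of the ball of radius $4G$ in $\mathbb R^d$, with $0\in Z$ and $|Z|\le(2+8G\sqrt N/(\mu\rho))^d$. Put $b'=\log(N|Z|)$. Let $V_k$ be the set of vectors in $Z^N$ with at most $k$ nonzero blocks, so that $|V_k|\le e^{kb'}$. We now use the excess of Appendix B with $\eta=\theta/\kappa$.

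*Claim.* With probability at least $1-\beta$, the following holds for all $j\le J$, all sampled equilibria $\hat x$ and all $v_1,\dots,v_n\in V_{k_j}$. If
$$y=\Psi\big(\hat x;\Delta(\hat x)+v_1,\dots,\Delta(\hat x)+v_n\big),\tag{14}$$
then at most $k_{j+1}$ players have $e_i(y,\hat x)>15L\kappa\rho$.

To prove the claim, fix $j$ and a set $B$ of $k=k_{j+1}+1$ players. Consider the test pairs
$$\big(\Psi(u;w+v_1,\dots,w+v_n),\ u\big),$$
where $u\in P(B,\rho)$, $v_a\in V_{k_j}$, $w_i=\Delta_i(u)$ for $i\notin B$, and $w_i\in Z$ for $i\in B$. This family is independent of the samples of $B$.

With probability at least $1-\beta/2$, Lemma 2(i) gives $|P(B,\rho)|\le e^{2kb(\rho)}$ for every $B$. By (9) and a union bound over $B$ and the test pairs, the probability that this size bound holds and some test pair has positive excess throughout its set $B$ is at most
$$\big(e^{2b(\rho)+(1+n\Gamma)b'}\,p\big)^k$$
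for each $j$. The sum over $j$ is at most $\beta/2$ provided that
$$m\ge C\kappa^2\theta^{-2}\big(b(\rho)+n\Gamma b'+\log(2J/\beta)\big).$$
Condition (5) implies this inequality and the sample condition of Lemma 2.

Now take $y$ as in (14), and any $B$ of size $k$. Since $\hat x\in E_B$, there is $u\in P(B,\rho)$ within $\rho$ of $\hat x$. Rounding the blocks of $\Delta(u)$ in $B$ gives an admissible $w$ with $\|w-\Delta(\hat x)\|\le3L\rho$. By (12), the first point of the corresponding test pair is within $4\kappa\rho$ of $y$. Some $i\in B$ has zero excess at this pair, so (8) gives $e_i(y,\hat x)\le15L\kappa\rho$. As $B$ was arbitrary, the claim follows.

**Step 4: sparsification.** Define
$$a_j=\mu^{-1}\sup_{t\le0}\operatorname{dist}\big(\Delta(z(t))-\Delta(\hat x),\,V_{k_j}\big).$$
Since $k_0=N$, we have $a_0\le\rho$. Given $t$, choose $v_a\in V_{k_j}$ nearest to $\Delta(z(s_a))-\Delta(\hat x)$, and form $y$ by (14). By (12) and (13),
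$$\|z(t)-y\|\le\theta r+a_j.\tag{15}$$

For $j\le J$, round the exceptional blocks of $\Delta(y)-\Delta(\hat x)$ given by the claim, and discard the other blocks. By (7), this vector is within
$$\theta\mu\|y-\hat x\|+15\sqrt NL\kappa\rho+\mu\rho$$
of $V_{k_{j+1}}$. Put $\zeta=\theta r+4\sqrt N\kappa\rho$. Using (15), we obtain
$$a_{j+1}\le(2\kappa+\theta)(\theta r+a_j)+\theta r+16\sqrt N\kappa^2\rho\le4\kappa(a_j+\zeta).$$
Thus $a_{j+1}+\zeta\le5\kappa(a_j+\zeta)$. Since $a_0\le\zeta$, it follows that $a_{J+1}+\zeta\le\Lambda\zeta$.

At $j=J+1$ we have $V_0=\{0\}$, so $y=\hat x$. Inequality (15) now gives
$$r\le\theta r+a_{J+1}\le\Lambda\zeta=\frac r2+\frac\varepsilon2 .$$
Hence $r\le\varepsilon$. ∎

### E. Proof of Theorem 3

**Step 1: parameters.** Set
$$Q=2m,\qquad n=16m,\qquad\tau=\frac1{nQ},\qquad A=\frac\kappa{2400},\qquad J=\Big\lceil\frac{24\log(10^6m^3)}{\log A}\Big\rceil,$$
$$T=J+\log(10^6m^3),\qquad\delta=e^{-T},\qquad\nu_j=n^{-j/2},\qquad a_j=A^{-j}\nu_j .$$
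Take $\kappa_0$ large enough that $A\ge e^{24}$. Then
$$\delta^{-1}\ge10^6m^3J,\qquad T\ge J+13,\qquad A^{-J}\le\delta^{12}.\tag{16}$$
Every $\xi_i$ is uniform on $[Q]$. Let $S_i\subset[Q]$ be the set of values in player $i$'s sample. Then $|S_i|\le Q/2$.

**Step 2: a gate.** A Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of $\{0,1\}^n$. Greedy selection starting from the zero word therefore gives at least $e^{n/8}\ge2^Q+1$ words at pairwise Hamming distance at least $n/4$. Assign distinct nonzero words $\mathbf c(S)$ to the subsets $S\subset[Q]$, and define
$$K(v;s)=\sum_{S\subset[Q]}\Big(1-\frac{4\|v-\mathbf c(S)\|}{\sqrt n}\Big)_+\Big(\mathbf 1\{s\in S\}-\frac{|S|}Q\Big).$$
At most one term is nonzero at any $v$. This gives three properties.

- (K1) $|K|\le1$, $K$ is $8/\sqrt n$-Lipschitz in $v$, and $\mathbb EK(v;\xi_i)=0$.
- (K2) $K(v;s)=0$ whenever $\|v\|\le\sqrt n/4$.
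- (K3) Player $i$'s sample average of $K(\mathbf c(S_i);\cdot)$ is $1-|S_i|/Q\ge\frac12$.

For $r\in[n]$, let $\mathrm{Enc}_r:\mathbb R^Q\to[0,1]$ be 1-Lipschitz with $\mathrm{Enc}_r(\mathbf 1_S)=\mathbf c(S)_r$. For example, take $\mathrm{Enc}_r(M)=\max_S(\mathbf c(S)_r-\|M-\mathbf 1_S\|)_+$.

Divide $[1,2]$ into $nQ$ slots of length $\tau$, indexed by $(r,s)\in[n]\times[Q]$. We use two functions that vanish outside slot $(r,s)$. The function $W_{r,s}$ is one period of a unit sine wave on that slot, positive first. The function $\chi_{r,s}$ takes values in $[0,1]$, equals $1$ on the middle half of the slot, and is $4/\tau$-Lipschitz.

**Step 3: the game.** Take a complete $n$-ary tree of depth $J$ with root $o$. Let $r(i)\in[n]$ be the position of node $i$ among its siblings, with $r(o)=1$. The players are:

- the nodes of the tree;
- one memory cell $(i,s)$ for each inner node $i$ and each $s\in[Q]$;
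- a clock $\mathrm c$ and a flag $\mathrm f$;
- idle players, to bring the total to $N$.

The clock has cost $x_{\mathrm c}^2/48-x_{\mathrm c}u_{\mathrm c}$. Every other player has cost $x_i^2/2-x_iu_i$. The inputs $u_i$ use the following *readings*, where $i$ is an inner node of depth $j$:
$$\sigma=3\operatorname{sat}\big(8\log(\delta/x_{\mathrm c})\big),\qquad\phi=\operatorname{sat}(x_{\mathrm f}/\delta^4),$$
$$M_i=\big(\operatorname{sat}(x_{i,s}/(\delta^{11}\nu_j))\big)_{s\in[Q]},\qquad v_i=\big(\operatorname{sat}(x_l/a_{j+1})\big)_{l\text{ child of }i}.$$
We set $\sigma=3$ when $x_{\mathrm c}=0$. The action sets and inputs are as follows.

| Player | Action set | Input $u$ |
|---|---|---|
| clock | $[0,1]$ | $(x_o-\frac12)_+/192$ |
| flag | $[0,\delta^3]$ | $\delta^3\big[26\operatorname{sat}(24(\sigma-2))-\delta\big]$ |
| inner node $i$, depth $j$ | $[0,1]$ | $6a_jK(v_i;\xi_i)+\delta^6\nu_j(1-\phi)W_{r(i),\xi_i}(\sigma)-\delta^7a_j$ |
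| cell $(i,s)$, $i$ of depth $j$ | $[0,\delta^{10}\nu_j]$ | $\delta^{10}\nu_j\big[\delta^{-1}(1-\phi)\chi_{r(i),s}(\sigma)\operatorname{sat}(x_i/(\delta^7\nu_j))-\delta\big]$ |
| leaf $l$ | $[0,1]$ | $3a_J\min\{\phi,\ \min_i\mathrm{Enc}_{r(i,l)}(M_i)\}-\delta^7a_J$ |
| idle | $[0,1]$ | $-1$ |

In the leaf input, $i$ ranges over the ancestors of $l$, and $r(i,l)$ is the position of the child of $i$ that leads to $l$. Outside $\Omega$, all inputs are evaluated at $\mathbb P_\Omega[x]$.

No input depends on the player's own action, so each cost is convex in that action. On $\Omega$, all gradients are bounded by $8$.

There are at most $n^{J+1}$ non-idle players. For large $\kappa_0$, the hypotheses give $\log n\le\frac1{20}\sqrt{\log N\log\kappa}$. They also give $J+1\le2+240\log n/\log\kappa$. Thus $(J+1)\log n\le0.7\log N$, and the construction fits within $N$ players.

**Step 4: the assumptions.** Since $a_j/a_{j+1}=A\sqrt n$, each term $6a_jK$ is $48A$-Lipschitz in the actions of the node's children. Different nodes have disjoint sets of children. These terms therefore form a $48A$-Lipschitz map for every sample tuple, and their expectation is zero.

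For the other terms, note that $\sigma$ is $28/\delta$-Lipschitz and that $\sum\nu_j^2=J$ over the inner nodes. Their joint Lipschitz constants are bounded as follows, using (16).

| Terms | Lipschitz bound |
|---|---|
| clock | $1/192$ |
| flag | $26\cdot24\cdot28\,\delta^2\le\delta$ |
| $W$-terms | $\sqrt J(\delta^2+56\pi\delta^5/\tau)\le\delta$ |
| cells | $\sqrt{QJ}(\delta^5+112\delta^8/\tau)+\sqrt Q\,\delta^2\le\delta$ |
| leaves | $3A^{-J}\delta^{-11}\le3\delta$ |

For the last row, the squared change of a minimum is at most the sum of the squared changes of its arguments. The reading $M_i$ at depth $j$ enters $n^{J-j}$ leaves, and $n^{J-j}a_J^2\nu_j^{-2}=A^{-2J}$. The flag enters $n^J$ leaves, and $n^Ja_J^2=A^{-2J}$.

These bounds sum to less than $1/48$. Each player's own curvature is at least $1/24$, so $F$ is $1/48$-strongly monotone. The sample pseudo-gradients are Lipschitz with constant at most $50A=\kappa/48$. This verifies (6).

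**Step 5: a periodic orbit.** Let $x_0$ have clock action $\delta$ and all other actions zero. Fix any samples. We follow the unique solution of (2) from $x_0$. Until $x_o$ first exceeds $\frac12$, we have $x_{\mathrm c}=\delta e^{-t/24}$, and hence $\sigma=t$ for $t\le3$.

We use one fact about the cells and the flag. Divide the action by its upper limit, and call the result $u$. In the interior of $[0,1]$, it obeys $\dot u=-u-\delta+(\text{a nonnegative charging term})$. After $u$ reaches $1$, it stays at least $\delta$ for $T-1$ time units, so its reading stays equal to $1$. Without charging, $u$ reaches zero within $T+1$ time units.

*Recording, $0\le t\le2$.* The flag and the leaves stay at zero. We verify that each inner node $i$ is nonzero only in the slots $(r(i),s)$ with $s\in S_i$. Siblings then have disjoint periods of activity. So $\|v_i\|\le1\le\sqrt n/4$, and all gates vanish by (K2).

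Let $p_s$ be the frequency of $s$ in the sample of node $i$, and let $t'$ be the time elapsed in slot $(r(i),s)$. The integral of the sampled $W$-term is
$$y(t')=Y\sin^2(\pi t'/\tau),\qquad Y=\delta^6\nu_jp_s\tau/\pi .$$
The other terms in $\dot x_i$ are negative, and the constraint at zero acts only when $x_i=0$. Hence
$$y-\tau(Y+\delta^7\nu_j)\le x_i\le y .$$
Thus $x_i$ is zero at the end of the slot, and throughout the slot if $s\notin S_i$. Also $x_o<\frac12$, so the clock is undisturbed.

If $s\in S_i$, then $p_s\ge1/m$, and (16) gives $Y\ge8\delta^7\nu_j$. It follows that $x_i\ge\delta^7\nu_j$ on the middle half of the slot. Cell $(i,s)$ then reaches its upper limit, because $(\delta^{-1}-2)\tau/2\ge1$. Cells with $s\notin S_i$ are never charged. At time $2$, every node is zero and $M_i=\mathbf 1_{S_i}$.

*Amplification, $2\le t\le T$.* The root's input is at most $6$, so $x_o\le\frac12$ until time $2+\frac1{12}$. During the second half of this interval, the normalized flag rises at rate at least $24$ until it saturates. Thus $\phi=1$ on $[2+\frac1{12},T]$.

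On $[2,T]$ we therefore always have $\sigma\ge2$ or $\phi=1$. All $W$-terms and cell charging terms vanish, and $M_i=\mathbf 1_{S_i}$ throughout.

Call the root *active*. Call a child $l$ of $i$ active if $i$ is active and $\mathbf c(S_i)_{r(l)}=1$. Inactive leaves stay at zero. By (K2) and induction up the tree, so do all inactive nodes.

Active leaves have input at least $2a_J$ on $[3,T]$. A node of depth $j$ with input at least $2a_j$ reaches $a_j$ within one time unit and stays at or above it. Once all active children of an active node $i$ have reached their thresholds, we have $v_i=\mathbf c(S_i)$. By (K3), the input of $i$ is then at least $2a_j$.

Inductively, active nodes of depth $j$ are at least $a_j$ on $[4+J-j,T]$. In particular,
$$x_o=1\ \text{ on }[T-1,T],\qquad x_{\mathrm c}(T)\ge\frac{1-e^{-1/24}}{16}\ge\frac1{768}.$$

*Reset, $t\ge T$.* On $[T,13T]$ we have $x_{\mathrm c}\ge e^{-T/2}/768>\delta$, so $\sigma=0$. There are no $W$-terms and no charging. The flag and all cells are therefore zero from time $2T+1$, and the leaves then have negative inputs.

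Since time $2$, every node of depth $j$ has stayed at most $6a_j$. With negative input, it falls below $a_j/4$ within four time units. By (K2) and induction up the tree, all gates vanish from time $2T+1+4J$.

The drifts $-\delta^7a_j$ then bring every node to zero within a further $\log(1+6\delta^{-7})\le7T+2$ time units. Since $9T+4J+3\le13T$, only the clock is nonzero at time $13T$. It then decays to $\delta$. The solution thus returns to $x_0$ at some time $P>13T$.

**Step 6: the algorithm follows the orbit.** Near the segment $\{\Phi_t(x_0):0\le t\le\frac12\}$, the clock's input is zero and all other inputs are bounded above by a negative constant. If $x\in\Omega$ is close enough to $x_0$, all coordinates except the clock therefore reach zero by time $\frac14$. Hence there is $\rho\in(0,\frac14)$ such that $\|x-x_0\|\le\rho$ implies
$$\Phi_t(x)=\Phi_{t+s}(x_0)\quad\text{for all }t\ge\tfrac14,\text{ for some }|s|\le\tfrac14 .$$

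Apply Lemma 1(ii) with horizon $P+2$ and tolerance $\rho/2$. Decrease $\bar\alpha$ so that $m\bar\alpha\le1$ and the flow moves by at most $\rho/2$ in one epoch. Then every iterate within $\rho$ of $x_0$ is followed by an iterate with $x_o\ge\frac34$, and later by another iterate within $\rho$ of $x_0$. So $x_o\ge\frac34$ infinitely often. There are finitely many possible datasets, so one $\bar\alpha$ works for all of them.

By (K1), the root's expected input is at most $\delta^6$. When $x_o\ge\frac34$, deviating to zero lowers its true cost by at least $\frac9{32}-\delta^6>\frac14$. ∎

### F. Proof of Proposition 1

This is a codeword construction of the type used in [14]. Put $A=\kappa/10\ge3$. As in Appendix E, choose $M\ge e^{n/8}$ words $s^1,\dots,s^M\in\{\pm1\}^n$ at pairwise Hamming distance at least $n/4$. Let $\xi$ be uniform on $\{\pm1\}^M$, and set
$$U(y;\xi)=A\sum_{a=1}^M\xi_a\Big(1-\frac{2\|y-s^a\|}{\sqrt n}\Big)_+s^a .$$

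Half of the players own the coordinates of $x\in[-1,1]^n$, with costs $\frac12x_l^2-x_lU_l(y;\xi)$. The others own the coordinates of $y\in[-1,1]^n$, with costs $\frac12(y_l-x_l)^2$. Each player's cost is the sum over its $d$ coordinates.

The expected pseudo-gradient is $(x,y-x)$, which is $\frac12$-strongly monotone. Its equilibrium is $0$, where $U$ vanishes. The terms of $U$ are nonzero on disjoint sets. Every sample tuple therefore has Lipschitz constant at most $2+4A\le\kappa/2$.

Let $\bar\xi_a$ be the shared sample mean of $\xi_a$. If $\bar\xi_a\ge1/A$, then $(s^a,s^a)$ is a sampled equilibrium at distance $\sqrt{Nd}$ from $0$.

To bound the probability of this event, split the samples into at most $1+8m/A^2$ blocks, each of some size $l\le A^2/4$. A sum of $l$ independent signs has fourth moment at most $3l^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt l/2\ge l/A$ with probability at least $3/32$. Hence
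$$\Pr\{\bar\xi_a\ge1/A\}\ge e^{-3-24m/A^2}\ge e^{-3-n/16}.$$
These events are independent over $a$. At least one of them occurs with probability at least $1-\exp(-e^{n/16-3})\ge0.9$.

For $N=2$, only one player's cost involves $\xi$. Shared and independent sampling then give the same sampled game in law. ∎

## References

[1] J. Hu, C. Sun, B. Chen, J. Wang, Z. Wang. Random reshuffling-based distributed Nash equilibrium seeking. arXiv:2604.02858, 2026.

[2] K. Mishchenko, A. Khaled, P. Richtárik. Random reshuffling: Simple analysis with vast improvements. *NeurIPS*, 2020.

[3] Z. Liu. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005, 2026.

[4] A. Das, B. Schölkopf, M. Muehlebach. Sampling without replacement leads to faster rates in finite-sum minimax optimization. arXiv:2206.02953, 2022.

[5] K. Emmanouilidis, E.-V. Vlatakis-Gkaragkounis, R. Vidal. Shuffling the data, stretching the step-size: Sharper bias in constant step-size SGD. arXiv:2604.10373, 2026.

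[6] H. Xu, D. Zhang. Stochastic Nash equilibrium problems: Sample average approximation and applications. *Computational Optimization and Applications*, 55, 2013.

[7] X. Chen, A. Shapiro, H. Sun. Convergence analysis of sample average approximation of two-stage stochastic generalized equations. *SIAM Journal on Optimization*, 29:135–161, 2019.

[8] J. Zhang, M. Hong, M. Wang, S. Zhang. Generalization bounds for stochastic saddle point problems. arXiv:2006.02067, 2020.

[9] E. Zhao, T. Chavdarova, M. Jordan. Learning variational inequalities from data: Fast generalization rates under strong monotonicity. arXiv:2410.20649, 2024.

[10] H. Liu, J. Tong. Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming. arXiv:2401.00664, 2024.

[11] F. Fele, K. Margellos. Probably approximately correct Nash equilibrium learning. arXiv:1903.10387, 2019.

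[12] A. Agarwal, S. Kakade, L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.

[13] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

[14] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

[15] M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. *ALT*, 2025.

[16] S. Vansover-Hager, T. Koren, R. Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306, 2025.

[17] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

[18] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

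[19] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22:1679–1706, 1994.

[20] R. T. Rockafellar, R. J.-B. Wets. *Variational Analysis*. Springer, 1998.
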